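# How many corrupted labels epochwise double descent needs in a Gaussian linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Epochwise double descent is usually produced in experiments by relabeling a small fraction of the training set. Stephenson and Lee explained it with a linear model whose label noise avoids the slowly learned features, and argued informally that relabeling creates such noise. We determine how far this explanation can be taken. We keep their model (isotropic Gaussian inputs and teacher, squared loss), train by gradient flow, and let the ratio of features to samples tend to $\lambda$. A randomly selected fraction $\epsilon$ of the labels may be perturbed by arbitrary amounts.

We show that the attainable noise spectra converge to an explicit Hellinger ball. At $\lambda=1$, the spectrum that Stephenson and Lee assume requires corrupting about 61% of the labels. For perturbations that may depend on the inputs but not on the teacher, we find the exact critical fraction for a double descent of nonvanishing depth in the teacher-averaged error. It is positive for every $\lambda\ne1$, and of order $|1-\lambda|$ near $\lambda=1$. Perturbations that use the teacher have no such threshold, but none gives a depth above $C\epsilon/\lambda$, with $C$ universal. Choosing which examples to corrupt increases this bound by a factor of order $\log(e/\epsilon)$. Examples match both bounds up to constants at $\lambda=1$.

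## 1 Introduction

When a network is trained on noisy labels, its test error can fall, rise and then fall again [2]. This epochwise double descent (EDD) can make a stopping rule halt at the wrong minimum, so it is useful to know how much label noise it takes.

Stephenson and Lee [1] approached the question in two ways. In experiments they relabeled a random fraction $\epsilon$ of CIFAR10 and saw EDD emerge near $\epsilon=0.025$. In theory they found a critical noise variance for a linear model whose noise lies only along the large eigenvalues of the training data. These are different kinds of noise. The first changes few labels, while the second changes every label in a way that depends on the whole sample. The appendix of [1] suggests that the mask selecting the relabeled examples connects the two, and the choice of noise model is left as an open problem.

Our goal is to find out what such a mask permits, by optimizing over all values of the corrupted labels. We work with gradient flow in the high-dimensional isotropic Gaussian model of [1]. Our contributions are the following.

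1. We characterize the limiting noise spectra that can be produced on a random fraction $\epsilon$ of the examples (Theorem 1).
2. For noise independent of the teacher, we give the exact critical fraction for EDD of nonvanishing depth in the teacher-averaged error. When it is finite, the number of labels needed is comparable to the number of nonzero eigenvalues within a factor two of the smallest (Theorem 2).
3. For arbitrary noise, we prove that EDD of depth $\Delta$ with $D$ features needs $\Omega(\Delta D)$ randomly placed corrupted labels. Choosing their positions saves at most a logarithm (Theorem 3).
4. We construct noise attaining both bounds, up to constants, at critical parameterization (Theorem 4). We also show that noise depending on the teacher removes the critical fraction (Theorem 5).

A critical fraction of corrupted labels therefore exists in this model away from critical parameterization, as long as the noise ignores the teacher. For unrestricted noise, a bound on the size of the effect takes its place.

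## 2 Related work

The training curve of high-dimensional least squares with independent noise is well understood [3, 4]. After EDD was reported in deep networks [2], Heckel and Yilmaz [5] traced it to features that are learned at different speeds. Exact curves for anisotropic data followed [6, 7], as did necessary conditions for two-layer linear networks [8]. The significance of a ratio of two between the speeds of different modes, which we also meet below, appears in [9, Corollary 10.2].

The model of [1] differs in having isotropic inputs, so that the effect comes from the noise. Correlated noise does not change the asymptotic ridge risk when it is independent of inputs that are themselves independent across examples [10]. For a fraction of random labels, Boncoraglio and Zdeborová [11] recently found when early stopping helps kernel gradient flow. All of these works start from a specified noise model. We know of no earlier threshold or bound for EDD that covers every corruption of a given fraction of the labels.

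Theorem 1 is closest to the work of Belinschi, Collins and Nechita [12]. They proved that the singular values of unit vectors in a random subspace of a tensor product fill a deterministic convex body. We borrow their idea of identifying such a body through compressed quadratic forms, and their formula (13) corresponds to our ball when the spectrum has two bins. Our other main tools are Gordon's escape theorem [13] and the Marchenko–Pastur equation [14, 15].

## 3 Setup for analysis of corrupted labels

Let $\mathbf X\in\mathbb R^{D\times N}$ have independent $\mathcal N(0,1)$ entries, and let the teacher $w_T\sim\mathcal N(0,\mathbb I_D/D)$ be independent of $\mathbf X$. The labels are $y=\mathbf X^\top w_T+\eta$. We run gradient flow on $\|\mathbf X^\top w-y\|^2/2N$ from $w(0)=0$, which is the small learning rate limit of the dynamics in [1]. The test error is
$$L_\eta(t)=\|w(t)-w_T\|^2 .$$

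We take $N\to\infty$ with $D/N\to\lambda\in(0,\infty)$ and $\epsilon\in(0,1]$ fixed. "With high probability" (w.h.p.) means with probability tending to one. Put $n=\lfloor\epsilon N\rfloor$. We consider two ways to place the noise.

- **Random positions:** $\eta$ is supported on a set $S$ of $n$ examples selected independently of $(\mathbf X,w_T)$.
- **Chosen positions:** $\eta$ is any vector with at most $n$ nonzero entries.

The size of the entries is unrestricted. We call the noise *teacher-blind* if it is chosen without access to $w_T$. It may depend on all of $\mathbf X$, as the noise in [1] does. For such noise we follow [1] and average over the teacher, writing $\bar L_\eta=\mathbb E_{w_T}L_\eta$ with $\mathbf X$ and $\eta$ held fixed.

The *depth* of a curve is
$$\Delta(L)=\sup_{t_1\le t_2\le t_3}\min\{L(t_2)-L(t_1),\,L(t_2)-L(t_3)\}.$$
It is positive exactly when a rise is followed by a fall. The curve $\bar L_\eta$ always starts by falling, as do all our examples. Since $L_\eta(0)\to1$, depth is measured in units of the initial error.

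Let $r=\min(N,D)$ and take the thin SVD $\mathbf X/\sqrt N=\mathbf U\mathbf\Lambda^{1/2}\mathbf V^\top$, with $\mathbf\Lambda=\mathrm{diag}(x_1,\dots,x_r)$. With random signs for the singular vectors, $\mathbf V$ is a uniformly distributed frame independent of $\mathbf\Lambda$. Put $\theta=\mathbf U^\top w_T\sim\mathcal N(0,\mathbb I_r/D)$, which is independent of $\mathbf X$, and $z=\mathbf V^\top\eta/\sqrt N$. The *noise spectrum* is the measure
$$\nu_\eta=\sum_j z_j^2\,\delta_{x_j}.$$
Solving the dynamics gives
$$L_\eta(t)=\|w_T\|^2-\|\theta\|^2+\sum_j\Big((1-e^{-tx_j})\frac{z_j}{\sqrt{x_j}}-e^{-tx_j}\theta_j\Big)^2,\tag{1}$$
$$\bar L_\eta(t)=1-\frac rD+\frac1D\sum_je^{-2tx_j}+\int\frac{(1-e^{-tx})^2}{x}\,d\nu_\eta(x).\tag{2}$$

Almost surely, $N^{-1}\sum_j\delta_{x_j}$ converges to
$$d\mu=\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x}\,dx\quad\text{on }I=[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\sqrt\lambda)^2,$$
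and the extreme $x_j$ converge to $\lambda_\pm$ [14, 16]. The mass of $\mu$ is $m=\min(1,\lambda)$. Independent noise has a limiting spectrum proportional to $\mu$, which we call *white*. Finally, define
$$k_t(x)=e^{-tx}-e^{-2tx},\qquad g(u)=\frac1\lambda\int xe^{-ux}\,d\mu(x).$$

## 4 Few corrupted labels give nearly white noise

For a nonzero measure $\nu$ on $I$ with mass $|\nu|$, define
$$d(\nu)=m-\frac{\mathcal A(\nu)^2}{|\nu|},\qquad\mathcal A(\nu)=\int\sqrt{\frac{d\nu_{\rm ac}}{d\mu}}\,d\mu ,$$
where $\nu_{\rm ac}$ is the absolutely continuous part. This is the squared Hellinger distance from $\mu$ to the multiples of $\nu$. Let $K_\epsilon$ be the set of probability measures on $I$ with $d(\nu)\le\epsilon$. We compare probability measures in the Wasserstein distance $W_1$.

**Theorem 1.**

*(a) With random positions, the set of all normalized spectra $\nu_\eta/|\nu_\eta|$, $\nu_\eta\neq0$, converges in probability to $K_\epsilon$ in Hausdorff distance.*

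*(b) With chosen positions, w.h.p. all normalized spectra lie within $o(1)$ of $K_{49\epsilon\log(e/\epsilon)}$.*

Thus $d(\nu)$ is the fraction of randomly selected labels needed to create the spectrum $\nu$. The noise of [1] has spectrum proportional to $\mu$ restricted to $x\ge1$, so its cost is $\mu([0,1))$. At $\lambda=1$ this is
$$\frac13+\frac{\sqrt3}{2\pi}\approx0.609 .$$
No assignment of values to a smaller random fraction of the labels reproduces that spectrum. We next show that other spectra can give EDD far more cheaply.

## 5 Teacher-blind noise has an exact critical fraction

Define
$$f_t(x)=\frac{\partial}{\partial t}\frac{k_t(x)}{g(2t)},\qquad\Theta(f)=\sup\Big\{\int\frac{\alpha f}{1+\alpha f}\,d\mu:\ \alpha\ge0,\ 1+\alpha f>0\text{ on }I\Big\},$$
and, with $\inf\emptyset=\infty$,
$$\epsilon_c(\lambda)=\inf\Big\{\Theta(f_t):\ t>0,\ \min_If_t<0\Big\}.\tag{3}$$

**Theorem 2.**

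*(a) Suppose that the positions are random and $\epsilon<\epsilon_c$, or that they are chosen and $49\epsilon\log(e/\epsilon)<\epsilon_c$. For each fixed $T$, w.h.p. no $\eta$ makes $\bar L_\eta$ rise and then fall within $[0,T]$. Over the whole time axis, $\sup_\eta\Delta(\bar L_\eta)\to0$ in probability.*

*(b) Suppose that the positions are random and $\epsilon>\epsilon_c$. There are $\delta>0$ and teacher-blind noise with $\Delta(\bar L_\eta)\ge\delta$ w.h.p.*

*(c) The threshold is finite exactly when $17-12\sqrt2<\lambda<17+12\sqrt2$. In that range, for a universal $c>0$,*
$$c\,\mu([\lambda_-,2\lambda_-])\le\epsilon_c(\lambda)\le\mu([\lambda_-,2\lambda_-]).$$

Substituting $x=\lambda_-y$ shows that $\mu([\lambda_-,2\lambda_-])\sim(1/\pi-1/4)|1-\lambda|$ as $\lambda\to1$.

The theorem gives the limits of two properties observed in [1]. Their P2 says that EDD happens only near critical parameterization. Over all teacher-blind noise, the widest possible range is approximately $0.029<\lambda<33.97$. Their P3 says that the noise must exceed a threshold. As a statement about the fraction of labels, this holds for every $\lambda\ne1$, however large the perturbations, and fails at $\lambda=1$.

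## 6 A deep second descent needs many corrupted labels

We now allow the noise to depend on everything, and we no longer average over the teacher. This covers flipping, shuffling or replacing the selected labels.

**Theorem 3.** *There is a universal $C$ such that, for every $\lambda$ and $\epsilon$, w.h.p.*
$$\sup_\eta\Delta(L_\eta)\le\begin{cases}C\epsilon/\lambda&\text{with random positions},\\ C\epsilon\log(e/\epsilon)/\lambda&\text{with chosen positions}.\end{cases}$$

Each feature carries a share $1/D$ of the initial error, and $\epsilon/\lambda\approx n/D$. So $n$ randomly placed corrupted labels create a double descent worth at most $O(n)$ features. This holds even though a single corrupted label can make the test error arbitrarily large.

## 7 Producing epochwise double descent with few labels

**Theorem 4.** *There is a universal $c>0$ such that the following hold w.h.p., for both $L_\eta$ and $\bar L_\eta$.*

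*(a) If $|1-\lambda|\le c\epsilon$, some teacher-blind noise on random positions gives $\Delta\ge c\epsilon$.*

*(b) If $|1-\lambda|\le c\epsilon\log(e/\epsilon)$, some teacher-blind noise on chosen positions gives $\Delta\ge c\epsilon\log(e/\epsilon)$. It is obtained from one eigenvector of $\mathbf X^\top\mathbf X$ by keeping the $n$ entries of largest magnitude and rescaling.*

Both bounds of Theorem 3 therefore have the right order at $\lambda=1$. Together with Theorem 2, part (b) also shows that the critical fraction for teacher-blind noise on chosen positions has order $|1-\lambda|/\log(1/|1-\lambda|)$ as $\lambda\to1$.

Our last example shows that the threshold requires teacher-blindness.

**Theorem 5.** *Let $\lambda\ne1$, $\epsilon\in(0,1]$ and $\sigma>0$. There are $\delta>0$ and noise on random positions, depending on $\mathbf X$ and $w_T$, such that w.h.p. $\|\eta\|^2/N\le\sigma$ and $\Delta(L_\eta)\ge\delta$.*

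## 8 Discussion and conclusion

Stephenson and Lee proposed that EDD occurs when noise spares the slow features. In their model we have found how many corrupted labels this takes. Their particular spectrum needs most of a randomly ordered training set at $\lambda=1$. A shallow double descent is much cheaper, and at $\lambda=1$ its greatest possible depth is of order $\epsilon$ for random positions.

These results concern gradient flow, squared loss and isotropic Gaussian data. We have not optimized the universal constants, and Theorem 3 gives no useful number at $\epsilon=0.025$. We make no claim about the threshold for deep networks, where anisotropy [5, 6] supplies another mechanism. The exact threshold for chosen positions, and the greatest depth at fixed $\lambda\ne1$, remain open.

## References

[1] C. Stephenson and T. Lee. When and how epochwise double descent happens. arXiv:2108.12006, 2021.

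[2] P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak and I. Sutskever. Deep double descent: where bigger models and more data hurt. ICLR, 2020.

[3] M. Advani, A. Saxe and H. Sompolinsky. High-dimensional dynamics of generalization error in neural networks. Neural Networks, 2020.

[4] A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares. AISTATS, 2019.

[5] R. Heckel and F. F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. ICLR, 2021.

[6] M. Pezeshki, A. Mitra, Y. Bengio and G. Lajoie. Multi-scale feature learning dynamics: insights for double descent. ICML, 2022.

[7] A. Bodin and N. Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.

[8] A. Olmin and F. Lindsten. Towards understanding epoch-wise double descent in two-layer linear neural networks. arXiv:2407.09845, 2024.

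[9] A. S. Sandhu. The Harder–Narasimhan filtration of training dynamics. arXiv:2612.20162, 2026.

[10] A. Atanasov, J. Zavatone-Veth and C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.

[11] F. Boncoraglio and L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846, 2026.

[12] S. Belinschi, B. Collins and I. Nechita. Eigenvectors and eigenvalues in a random subspace of a tensor product. Inventiones Mathematicae, 2012. arXiv:1008.3099.

[13] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.

[14] V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. Matematicheskii Sbornik, 1967.

[15] J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. Journal of Multivariate Analysis, 1995.

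[16] Z. Bai and Y. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Annals of Probability, 1993.

[17] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.

## 9 Appendix

Throughout, we condition on a sequence of spectra $\mathbf\Lambda$ with the limits stated in Section 3. For a fixed support and $\epsilon<m$, the attainable vectors $z$ form a uniformly random $n$-dimensional subspace $E\subset\mathbb R^r$, independent of $\theta$. It has the law of the range of an $r\times n$ standard Gaussian matrix $\mathbf\Gamma$.

### 9.1 Properties of white noise and of the distance $d$

Put $t_0=1/(1+\lambda)$ and
$$A(t)=\frac1\lambda\int k_t\,d\mu=\int_t^{2t}g,\qquad Z(t)=\frac1\lambda\int e^{-tx}d\mu=\int_t^\infty g,\qquad h(t)=\frac{A(t)}{g(2t)}.$$

**Lemma 6.**

*(a) $M(u):=-ug'(u)/g(u)=\lambda_-u+M_0(u)$, where $M_0\ge0$ is nondecreasing with limit $3/2$.*

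*(b) $h(t)/t$ is nondecreasing and at least $1+\lambda_-t/2$.*

*(c) $g(2t')\ge g(2t)/25$ for $0\le t'-t\le\min(t,1/\lambda_-)$.*

*(d) $e^{-u/t_0}\le g(u)\le1$, $Z(0)\le2t_0$, and $Z(t)\le10A(t)$ for $t\ge t_0/3$.*

*(e) $\lambda^{-1}\int k_t^2\,d\mu\le g(2t)\,t\min(1,t/t_0)$.*

*Proof.* (a) Substituting $y=u(x-\lambda_-)$ shows that $M_0(u)$ is the mean of the density proportional to
$$\sqrt y\,e^{-y}\sqrt{\big(1-y/(4u\sqrt\lambda)\big)_+}.$$
For $u<u'$, the ratio of the density at $u$ to that at $u'$ is nonincreasing in $y$. Hence the mean is nondecreasing in $u$. It tends to the mean of the Gamma$(3/2)$ law.

(b) By (a), $g(at)/g(2t)$ is nondecreasing in $t$ for $a<2$, and nonincreasing for $a>2$. For $a<2$ it is at least $e^{\lambda_-t(2-a)}$. Now use $h(t)/t=\int_1^2g(at)/g(2t)\,da$.

(c) Integrating (a) gives $g(2t')/g(2t)\ge e^{-2}2^{-3/2}>1/25$.

(d) The probability measure $x\,d\mu/\lambda$ has mean $1/t_0$, so Jensen's inequality gives the lower bound on $g$. Also $Z(0)=m/\lambda\le2t_0$. The monotonicity in the proof of (b) shows that $Z/A$ is nonincreasing. Finally, $A(t_0/3)\ge t_0(e^{-1/3}-e^{-2/3})>t_0/5$.

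(e) We have $k_t^2\le e^{-2tx}\min(tx,t^2x^2)$. Moreover $-g'/g\le1/t_0$, since tilting by $e^{-ux}$ lowers the mean. ∎

Write $\nu=s(p^2\mu+\nu_\perp)$ with $s>0$, $p\ge0$ and $\nu_\perp$ singular. Then
$$\int(p-1)^2d\mu+|\nu_\perp|=m-\frac{2\mathcal A(\nu)}{\sqrt s}+\frac{|\nu|}s\ \ge\ d(\nu).\tag{4}$$
If $d(\nu)<m$, equality holds at $s=|\nu|^2/\mathcal A(\nu)^2$. We call this the *scale* of $\nu$. It satisfies $|\nu|=s(m-d(\nu))\le sm$.

Suppose that $1+\alpha f>0$ on $I$. Minimizing over $p$ gives $(p-1)^2+\alpha fp^2\ge\alpha f/(1+\alpha f)$. Also $\int(1+\alpha f)\,d\nu_\perp\ge0$. With $s$ the scale of $\nu$, it follows that
$$d(\nu)+\frac\alpha s\int f\,d\nu\ \ge\ \int\frac{\alpha f}{1+\alpha f}\,d\mu.\tag{5}$$

### 9.2 Derivation of the attainable spectra (Theorem 1)

For (a) we may assume $\epsilon<m$. The other case follows by monotonicity, because $\bigcup_{\epsilon<m}K_\epsilon$ is dense in the probability measures on $I$.

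Split $I$ into finitely many intervals $I_b$ of length at most $\delta$, with masses $\mu_b>0$. Assign eigenvalues outside $I$ to the nearest interval, and let $z_b$ be the corresponding block of $z$. For a unit vector $z$, the measure
$$\nu'=\sum_b\|z_b\|^2\,\frac{\mu|_{I_b}}{\mu_b}$$
is within $\delta+o(1)$ of the spectrum of $z$. It satisfies $\mathcal A(\nu')=\sum_b\sqrt{\mu_b}\|z_b\|$.

**Every spectrum is close to $K_\epsilon$.** Let $\xi$ denote a standard Gaussian vector, and let $a_l=\sqrt l-O(1)$ be its mean norm in dimension $l$. We use Gordon's theorem [13] in the following form. If a closed subset $\mathcal T$ of the unit sphere has width $W=\mathbb E\sup_{z\in\mathcal T}\langle\xi,z\rangle<a_l$, then a uniform subspace of codimension $l$ meets it with probability at most $e^{-(a_l-W)^2/2}$.

Take
$$\mathcal T=\Big\{\|z\|=1:\ \sum_b\sqrt{\mu_b}\|z_b\|\le\sqrt{m-\epsilon}-\delta\Big\}.$$
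We have $\langle\xi,z\rangle\le\sum_b\|\xi_b\|\|z_b\|$ and $\mathbb E\big|\|\xi_b\|-\sqrt{N\mu_b}\big|=o(\sqrt N)$. Hence $W\le\sqrt N(\sqrt{m-\epsilon}-\delta+o(1))$. The codimension of $E$ is $(m-\epsilon+o(1))N$, so $E$ misses $\mathcal T$ w.h.p.

Every unit $z\in E$ then has $\mathcal A(\nu')\ge\sqrt{m-\epsilon}-\delta$. By concavity of $\mathcal A$, mixing $\nu'$ with $\mu/m$ at weight $\delta/(\sqrt m-\sqrt{m-\epsilon})$ gives an element of $K_\epsilon$. Since $\delta$ is arbitrary, the claim follows.

**Negative directions.** Let $f$ be continuous, and suppose $\int f\,d\nu<0$ for some $\nu\in K_\epsilon$. We claim that w.h.p. the form $\sum_jf(x_j)z_j^2$ is negative definite on a subspace of $E$ of dimension proportional to $N$.

By [14, 15], which allow real diagonal weights of either sign, the eigenvalue distribution of $\mathbf\Gamma^\top f(\mathbf\Lambda)\mathbf\Gamma/n$ converges to a law $P$. Its transform $G(\zeta)=\int(y-\zeta)^{-1}dP(y)$ satisfies
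$$\epsilon(1+\zeta G)=\int\frac{Gf}{1+Gf}\,d\mu,\qquad\operatorname{Im}\zeta>0.\tag{6}$$
It suffices to show that $P((-\infty,0))>0$. Suppose otherwise. Then $G$ extends to $(-\infty,0)$ and maps it onto an interval $(0,\alpha_{\max})$.

Dividing (6) by $G$ and taking imaginary parts gives $\int|Gf/(1+Gf)|^2d\mu<\epsilon$. By Fatou's lemma,
$$\int\Big(\frac{\alpha f}{1+\alpha f}\Big)^2d\mu\le\epsilon\qquad(0<\alpha<\alpha_{\max}).$$
Integrate this over $\alpha\in(0,\alpha_1)$, where $\alpha_1<\alpha_{\max}$. The integral in $\alpha$ diverges at every $x$ with $1+\alpha_1f(x)<0$. Tonelli's theorem and continuity therefore give $1+\alpha_1f\ge0$ on $I$. As $\alpha_1$ is arbitrary, $1+\alpha f>0$ on $I$ for every $\alpha\in(0,\alpha_{\max})$.

Equation (6) thus extends to $\zeta<0$. Applying (5) with $\alpha=G(\zeta)$ gives $\int f\,d\nu\ge s\epsilon\zeta$. Letting $\zeta\uparrow0$ contradicts $\int f\,d\nu<0$.

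**Every element of $K_\epsilon$ is close to a spectrum.** Let $\mathcal C$ consist of the measures $\sum_jQ_{jj}\delta_{x_j}$, where $\mathbf Q\succeq0$ has range in $E$, trace one and norm at most $N^{-1/2}$. This set is compact and convex. For $z\sim\mathcal N(0,\mathbf Q)$, each $\|z_b\|^2$ has variance at most $2N^{-1/2}$. Hence every element of $\mathcal C$ is within $\delta+o(1)$ of a normalized spectrum, uniformly over $\mathcal C$.

For a 1-Lipschitz function $f$, apply the preceding claim to $f-\inf_{\nu\in K_\epsilon}\int f\,d\nu-\delta$. Taking $\mathbf Q$ to be the normalized projector onto the negative subspace gives, w.h.p.,
$$\min_{\nu''\in\mathcal C}\int f\,d\nu''\le\inf_{\nu\in K_\epsilon}\int f\,d\nu+\delta .$$
Modulo constants, the 1-Lipschitz functions on $[0,\lambda_++1]$ have a finite $\delta$-net. So the inequality holds for all of them at once, with $3\delta$ in place of $\delta$. Kantorovich duality and the minimax theorem now give, for every $\nu\in K_\epsilon$,
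$$\min_{\nu''\in\mathcal C}W_1(\nu'',\nu)=\sup_f\min_{\nu''\in\mathcal C}\int f\,d(\nu''-\nu)\le3\delta.$$
This proves (a).

**Chosen positions.** Put $\ell=\epsilon\log(e/\epsilon)\le1$. We may assume $49\ell<m$, since otherwise (b) is trivial. There are at most $e^{N\ell}$ supports of size $n$. Fix one.

The function
$$\Phi(z)=\Big(\sum_b\big(\|z_b\|-\sqrt{N\mu_b}\big)^2\Big)^{1/2}$$
is 1-Lipschitz and has Gaussian mean $o(\sqrt N)$. For a fixed unit vector $u$, Gaussian concentration gives
$$\Pr\big[\Phi(\mathbf\Gamma u)>3\sqrt{N\ell}\big]\le e^{-(9/2-o(1))N\ell}.$$
The unit sphere of $\mathbb R^n$ has a $\sqrt\epsilon$-net of size at most $(3/\sqrt\epsilon)^n\le e^{2N\ell}$. Also $\Pr[\|\mathbf\Gamma\|>4\sqrt N]\le e^{-2N}$.

Except with probability $o(e^{-N\ell})$, we therefore have $\Phi(\mathbf\Gamma u)\le7\sqrt{N\ell}$ for every unit $u$. By (4), the binned spectrum of $\mathbf\Gamma u$ then satisfies $d(\nu')\le\Phi(\mathbf\Gamma u)^2/N\le49\ell$. A union bound over supports proves (b). ∎

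### 9.3 Derivation of the critical fraction (Theorem 2)

With $u=tx$, differentiation gives
$$\varphi(x):=t\,g(2t)f_t(x)=(e^{-u}-e^{-2u})\Big(M(2t)-u+\frac u{e^u-1}\Big).\tag{7}$$
The last factor is strictly decreasing in $u$. Writing $a=t\lambda_-$, we have $2a\le M(2t)\le2a+3/2$. Note that $\Theta(f_t)=\Theta(\varphi)$ and $f_0(x)=x$.

**Part (c).** The stated range of $\lambda$ is equivalent to $\lambda_+>2\lambda_-$. Outside it, (7) is strictly positive on $I$, so $\epsilon_c=\infty$.

Inside the range, take $x_1\in(2\lambda_-,\lambda_+)$. For large $t$ we have $f_t<0$ on $[x_1,\lambda_+]$. Applying (5) to $\nu=\mu|_{[x_1,\lambda_+]}$ gives $\Theta(f_t)\le d(\nu)=\mu([\lambda_-,x_1])$. Letting $x_1\downarrow2\lambda_-$ proves the upper bound.

For the lower bound, put $m_2=\mu([\lambda_-,2\lambda_-])$ and fix $t$ with $\min_I\varphi<0$. By (7), this requires $t\lambda_+>\log2$. Since $\lambda_+\le2/t_0$, we get $t\ge t_0/3$.

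*Case $a\le10$.* Here $|\varphi|\le(23+u)k_t$, so $|\varphi|\le C_1$ and $\varphi^2\le C_1k_t$ with $C_1=529$. Lemma 6(b) gives $th'\ge h$, and hence
$$\int\varphi\,d\mu=\lambda t\,g(2t)h'(t)\ge\lambda A(t).$$
Take $\alpha=1/(4C_1)$ and use $y/(1+y)\ge y-2y^2$ for $y\ge-1/2$. With Lemma 6(d), this yields
$$\Theta(\varphi)\ge\frac{\lambda A(t)}{8C_1}\ge\frac{\lambda Z(t)}{80C_1}\ge\frac{e^{-20}}{80C_1}\,m_2.$$

*Case $a>10$.* Take $\alpha=e^{3a/2}$. By (7), $\alpha\varphi\ge1$ for $a\le u\le3a/2$, and $\alpha\varphi\ge0$ for $u\le2a$. For $u=2a+y$ with $y>0$,
$$\alpha\varphi\ge-e^{-a/2}ye^{-y}\ge-e^{-5}e^{-y/2}.$$
The density of $\mu$ divided by $\sqrt{x-\lambda_-}$ is nonincreasing. Consequently $v^{-3/2}\mu([\lambda_-,(1+v)\lambda_-])$ is nonincreasing in $v$. Summing over the intervals $[(j+1)\lambda_-,(j+2)\lambda_-]$ gives
$$\Theta(\varphi)\ge m_2\Big(\tfrac12\,2^{-3/2}-2e^{-5}\sum_{j\ge1}e^{-5(j-1)}(j+1)^{3/2}\Big)\ge\frac{m_2}8 .$$

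**Part (a).** Let $\epsilon'=\epsilon$ for random positions and $\epsilon'=49\ell$ for chosen positions, so that $\epsilon'<\epsilon_c$. We first show that
$$\inf_{\nu\in K_{\epsilon'}}\int f_t\,d\nu>0\qquad\text{for every }t\ge0.\tag{8}$$
If $\epsilon_c=\infty$, this holds because $f_t>0$ on $I$.

Otherwise $\epsilon'<m$, and some admissible $\alpha>0$ makes the right side of (5) exceed $\epsilon'$. When $\min_If_t<0$, this follows from (3). When $f_t\ge0$, it follows by letting $\alpha\to\infty$, since $f_t>0$ almost everywhere. Probability measures have scale at least $1/m$, so (5) gives (8). By continuity in $t$, the bound is uniform on $[0,T]$.

Put $g_N(u)=D^{-1}\sum_jx_je^{-ux_j}$. From (2),
$$\tfrac12\bar L_\eta'(t)=g_N(2t)\Big(\int\frac{k_t}{g_N(2t)}\,d\nu_\eta-1\Big).\tag{9}$$
The functions $\partial_t[k_t/g_N(2t)]$ converge to $f_t$ uniformly on $[0,T]\times[0,\lambda_++1]$. By (8) and Theorem 1, w.h.p. the integral in (9) is nondecreasing on $[0,T]$ for every $\eta$. So no rise is followed by a fall in that interval.

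The last term of (2) is nondecreasing in $t$. Any fall after time $T$ is therefore at most $D^{-1}\sum_je^{-2Tx_j}=Z(2T)+o(1)$. This bounds the depth uniformly in $\eta$, and $Z(2T)\to0$ as $T\to\infty$.

**Part (b).** Choose $t$ such that $f=f_t$ has $\Theta(f)<\epsilon$ and a negative minimum on $I$, attained at $x_*$. Put $\bar\alpha=-1/f(x_*)$ and
$$J(\alpha)=\int\frac{\alpha f}{1+\alpha f}\,d\mu .$$
This function is concave on $[0,\bar\alpha)$, and $J'(0)=\lambda h'(t)>0$. We can choose $\alpha$ with
$$J'(\alpha)\ge0,\qquad(\bar\alpha-\alpha)J'(\alpha)<\epsilon-\Theta(f).$$
Indeed, take a zero of $J'$ if there is one, and otherwise take $\alpha$ close to $\bar\alpha$.

Let $\nu=(1+\alpha f)^{-2}\mu+b\,\delta_{x_*}$. Direct calculation and (4) give
$$\int f\,d\nu=J'(\alpha)-b/\bar\alpha,\qquad d(\nu)\le J(\alpha)-\alpha J'(\alpha)+b.$$
For $b$ slightly above $\bar\alpha J'(\alpha)$, we obtain $\int f\,d\nu<0$ and $d(\nu)<\epsilon$.

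Rescale $\nu$ so that $\int k_t\,d\nu=g(2t)$. By Theorem 1 there is noise, depending only on $\mathbf X$ and $S$, with $\nu_\eta\to\nu$. The limit of (9) changes sign from positive to negative at $t$, so the limiting curve has a strict local maximum there. Convergence of (2) at three fixed times completes the proof. ∎

### 9.4 Derivation of the depth bound (Theorem 3)

Put $\bar\epsilon=2\epsilon$ for random positions and $\bar\epsilon=50\ell$ for chosen positions. Let $\beta^2=\bar\epsilon/\lambda$. We prove that $\sup_\eta\Delta(L_\eta)\le1000\beta^2+o(1)$. We may assume $\nu_\eta\neq0$, since otherwise (1) is nonincreasing.

**Late falls are small.** A summand of (1) has the form $(\psi_tv-\theta_j)^2$, where $\psi_t=1-e^{-tx_j}$ and $v$ does not depend on time. For $t<t'$, maximizing over $v$ gives
$$(\psi_tv-\theta_j)^2-(\psi_{t'}v-\theta_j)^2\le\theta_j^2\,\frac{\psi_{t'}-\psi_t}{\psi_{t'}+\psi_t}\le\theta_j^2e^{-tx_j}.$$
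So any fall after a fixed time $T$ is at most $Z(T)+o(1)$, uniformly in $\eta$. Taking $T=0$ proves the claim when $\beta^2\ge t_0/500$.

Assume from now on that $\beta^2<t_0/500$, which implies $\bar\epsilon<m$. Let $T$ be the first time $t\ge t_0$ with $A(t)\le36\beta^2$. By Lemma 6(d), any fall after $T$ is at most $360\beta^2+o(1)$.

**Comparison with white noise.** Differentiating (1) gives
$$\tfrac12L_\eta'(t)=\int k_t\,d\nu_\eta+\langle z,b_t\rangle-\sum_jx_je^{-2tx_j}\theta_j^2,\tag{10}$$
where $(b_t)_j=\sqrt{x_j}\,e^{-tx_j}(1-2e^{-tx_j})\theta_j$. In the rest of this subsection, $g$ stands for $g(2t)$. Uniformly on $[0,T]$, the last sum in (10) is $g+o(1)$, and $\|b_t\|^2\le g+o(1)$.

By Theorem 1, there is a measure $\nu$ with the same mass as $\nu_\eta$ and with $d(\nu)\le\epsilon'$, whose normalization is within $o(1)$ of that of $\nu_\eta$. Here $\epsilon'=\epsilon$ or $49\ell$, so $\epsilon'<\bar\epsilon$. Let $s$ be the scale of $\nu$, and put
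$$\tau=\frac1{s\lambda},\qquad H(t)=\frac{h(t)}\tau .$$
Then $s\int k_t\,d\mu=gH$, and
$$\int k_t\,d\nu-gH=2s\int k_t(p-1)\,d\mu+s\Big(\int k_t(p-1)^2d\mu+\int k_t\,d\nu_\perp\Big).$$
Since $0\le k_t\le1/4$, the second term lies in $[0,\beta^2/(4\tau)]$. By Cauchy–Schwarz and Lemma 6(e), the first has absolute value at most
$$\frac2\tau\sqrt{\frac{\epsilon'}\lambda\,g\,t\min(1,t/t_0)}.$$
The function $k_t$ is $t$-Lipschitz, so replacing $\nu$ by $\nu_\eta$ costs $o(1)\,t/\tau$. On $[0,T]$ this is absorbed by increasing $\epsilon'$ to $\bar\epsilon$, whatever the value of $\tau$.

For the cross term, let $\mathbf P_E$ be the projector onto $E$. For a fixed nonzero vector $b$ and $\chi>1$, [17, Lemma 2.2] gives
$$\Pr\big[\|\mathbf P_Eb\|^2\ge\chi(n/r)\|b\|^2\big]\le e^{-n(\chi-1-\log\chi)/2}.$$
For random positions take $\chi=3/2$. For chosen positions take $\chi=49\log(e/\epsilon)$, which makes the probability at most $e^{-n\chi/4}$ and permits a union bound over supports.

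The map $t\mapsto b_t$ is w.h.p. Lipschitz with a constant independent of $N$. A finite grid therefore gives $\|\mathbf P_Eb_t\|^2\le\bar\epsilon g/m$ throughout $[0,T]$. Since $\|z\|^2\le sm$, we obtain $|\langle z,b_t\rangle|\le\beta\sqrt{g/\tau}$.

Combining these estimates, w.h.p., for all $\eta$ and all $t\le T$,
$$-\mathcal E-o(1)\le\tfrac12L_\eta'-g(H-1)\le\mathcal E+\frac{\beta^2}{4\tau}+o(1),\tag{11}$$
where the $o(1)$ terms do not depend on $\eta$ or $t$, and
$$\mathcal E=\beta\sqrt{g/\tau}+\frac{2\beta}\tau\sqrt{g\,t\min(1,t/t_0)}.$$

**Motion against the white-noise curve.** Let $t_*$ solve $H(t_*)=1$, and put $y=|t-t_*|$. By Lemma 6(b), $H-1$ has the sign of $t-t_*$, and
$$|H-1|\ge y/t_*,\qquad H\ge t/\tau,\qquad R:=\tau/t_*\ge1+\lambda_-t_*/2 .$$
We bound the integral of $\Psi=(\mathcal E-g|H-1|)_+$ over four ranges that cover $[0,T)$. For $t\le2\tau$ we have
$$\Psi\le\big(4\beta\sqrt{g/\tau}-gy/t_*\big)_+.\tag{12}$$

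1. **Range $t\le t_*$.** The quantity $\gamma=\sqrt{g/t_*}$ increases with $y$, and $\Psi\le\gamma(4\beta-\gamma y)_+$. Let $y_0$ be the largest $y\le t_*$ with $\gamma(y)y\le4\beta$. The integral is at most $4\beta\gamma(y_0)y_0\le16\beta^2$.

2. **Range $t_*\le t\le2\tau$.** Put $y_1=\min(t_*,1/\lambda_-)$ and $g_*=g(2t_*)$. For $y\le y_1$, (12) and Lemma 6(c) give
$$\Psi\le\sqrt{g_*}\Big(\frac{4\beta}{\sqrt\tau}-\frac{\sqrt{g_*}\,y}{5t_*}\Big)_+,$$
whose integral is at most $40\beta^2$. For $y>y_1$, maximizing (12) over $g$ gives $\Psi\le4\beta^2/(Ry)$. Since $2\tau/y_1\le4R^2$, this part contributes at most $4\beta^2R^{-1}\log(4R^2)\le6\beta^2$.

3. **Range $2\tau\le t\le t_0$.** Here $H-1\ge t/(2\tau)$ and $e^{-2}\le g\le1$. Because $\beta/\sqrt{t_0}<1/22$, the second term of $\mathcal E$ is at most $gt/(4\tau)$. Thus $\Psi\le\tau^{-1/2}\big(\beta-t/(4e\sqrt\tau)\big)_+$, whose integral is at most $2e\beta^2\le6\beta^2$.

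4. **Range $\max(2\tau,t_0)\le t<T$.** Since $gt\le A$, we have $\mathcal E\le3\beta\sqrt A/\tau$. Also $g(H-1)\ge A/(2\tau)$. As $A>36\beta^2$ in this range, $\Psi=0$.

By (11), any rise before $\min(t_*,T)$ is at most $33\beta^2+o(1)$. Any fall after that time is at most $2(40+6+6)\beta^2+360\beta^2+o(1)$. The middle time in the definition of $\Delta$ lies on one side or the other, so $\Delta\le464\beta^2+o(1)$. ∎

### 9.5 Derivation of the matching examples (Theorem 4)

Let $\kappa\le10^{-6}$ be a small universal constant and let $q\in(0,1]$. Suppose that $|1-\lambda|\le\kappa q$, and put $x_0=\kappa q^2$. Since $\lambda_-\le(1-\lambda)^2$, we have $x_0\le\kappa$, $\lambda_-/x_0\le\kappa$ and $x_0\in I$. Consider
$$\nu=x_0^{3/2}(\delta_{x_0}+\omega\mu),\qquad0\le\omega\le1/q.\tag{13}$$

At time $t=u/x_0$, the limit of (2), less its constant term and divided by $\sqrt{x_0}$, equals
$$\frac{Z(2u/x_0)}{\sqrt{x_0}}+(1-e^{-u})^2+\omega x_0\int\frac{(1-e^{-tx})^2}x\,d\mu.$$
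The density of $\mu$ is at most $1/(2\sqrt x)$, so the integral is at most $\frac43\sqrt t$. For $u\le100$, the third term therefore lies in $[0,0.014]$.

After substituting $x=x_0y$, dominated convergence shows that the first term tends to $(2\pi u)^{-1/2}$ as $x_0\to0$ and $\lambda_-/x_0\to0$. Fix $\kappa$ so that the error is at most $0.01$ at $u=1/2,\ 3,\ 100$. At these points, $(2\pi u)^{-1/2}+(1-e^{-u})^2$ equals $0.719$, $1.133$ and $1.040$, to three decimals. The limiting curve thus has depth greater than $\sqrt{x_0}/20=q\sqrt\kappa/20$.

For teacher-blind noise with $\nu_\eta\to\nu$, (1) shows that $L_\eta(t)-\bar L_\eta(t)\to0$ in probability at each fixed $t$. It remains to realize (13).

**Random positions.** Take $q=\epsilon$ and $\omega=1/\epsilon$. By (4), $d(\mu+\epsilon\delta_{x_0})\le\epsilon$, so Theorem 1 supplies the noise.

**Chosen positions.** Let $\xi$ be a standard normal variable, define $\xi_\epsilon$ by $\Pr[|\xi|>\xi_\epsilon]=\epsilon$, and put
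$$q=\mathbb E\big[\xi^2\,\mathbf 1_{|\xi|>\xi_\epsilon}\big]\ge\epsilon\max(1,\xi_\epsilon^2)\ge c'\epsilon\log(e/\epsilon),$$
where $c'>0$ is universal.

Let $v$ be the column of $\mathbf V$ whose eigenvalue is closest to $x_0$. Keep its $n$ entries of largest magnitude and normalize to obtain a unit vector $\hat\eta$. Since $v$ is uniform on the sphere, $\langle\hat\eta,v\rangle^2\to q$. Given $v$, the other columns form a uniform frame in $v^\perp$. Hence the spectrum of $\sqrt N\hat\eta$ converges to $q\delta_{x_0}+(1-q)\mu$. After rescaling, this is (13) with $\omega=(1-q)/q$. ∎

### 9.6 Derivation of the teacher-dependent example (Theorem 5)

Since $\lambda\ne1$, we have $\lambda_->0$. Let $\mathbf F$ be the diagonal mask of $S$. For a large constant $t_1\ge1$, take
$$\eta=\rho\,\mathbf F\mathbf X^\top\Big(\frac{\mathbf X\mathbf X^\top}N-\Big(\lambda_-+\frac1{t_1}\Big)\mathbb I_D\Big)w_T,\qquad\rho=\frac{8t_1g(2t_1)}{\epsilon\,g(t_1)}.$$
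Lemma 6(a) gives $\rho\le8t_1e^{-\lambda_-t_1}/\epsilon$. W.h.p. $\|z\|^2\le\|\eta\|^2/N\le C_\lambda\rho^2$, which is below $\sigma$ for large $t_1$.

For vectors $b,b'$ of bounded norm that are independent of $\mathbf V$, rotation invariance gives $b^\top\mathbf V^\top\mathbf F\mathbf Vb'=\epsilon\langle b,b'\rangle+o(1)$ in probability. The cross term in (10) therefore converges to $\rho\epsilon Y(t)$, where
$$Y(t)=g(t)\Big(\frac{M_0(t)}t-\frac1{t_1}\Big)-2g(2t)\Big(\frac{M_0(2t)}{2t}-\frac1{t_1}\Big).$$
We know that $M_0\uparrow3/2$ and $g(4t_1)\le e^{-2\lambda_-t_1}g(2t_1)$. For large $t_1$, it follows that
$$Y(t_1)\ge\frac{g(t_1)}{4t_1},\qquad Y(2t_1)\le-\frac{g(2t_1)}{8t_1}.$$
Up to terms that vanish as $N\to\infty$, (10) now gives
$$\tfrac12L_\eta'(0)=-1+O(\rho),\qquad\tfrac12L_\eta'(t_1)\ge g(2t_1),\qquad\tfrac12L_\eta'(2t_1)\le C_\lambda\rho^2e^{-2\lambda_-t_1}-\frac{\rho\epsilon\,g(2t_1)}{8t_1}.$$
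Lemma 6(a) implies $g(2t_1)\ge c_\lambda t_1^{-3/2}e^{-2\lambda_-t_1}$. As $\rho$ is exponentially small in $t_1$, the last bound is negative when $t_1$ is large.

Fix such a $t_1$. The derivative is negative at $0$, positive at $t_1$ and negative at $2t_1$, with margins independent of $N$. W.h.p. $L_\eta''$ is bounded on $[0,2t_1]$ by a constant independent of $N$, so the depth is bounded below by some $\delta>0$. ∎
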